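\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\di}{\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Spectral Classification\\ of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At infinite width, a random fully connected neural network is an isotropic Gaussian field on the sphere, and its angular power spectrum defines a probability law on the integers. Di Lillo, Marinucci, Salvi and Vigogna proved that, as the depth grows, the moments of this law follow one of three regimes: low-disorder, sparse or high-disorder. We give a short and self-contained proof of their theorem. A layer added at the input end of the network acts linearly on the covariance, so the depth enters only as the exponent of one triangular matrix. This matrix is unipotent in the sparse regime and diagonalizable in the other two. The Fa\`a di Bruno formula, the Bell polynomials and all the inductions on the order of the moments are no longer needed. We also obtain the sparse constants in closed form and the growth rates of the odd moments.
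\end{abstract}

\noindent\textbf{MSC codes}: 68T07, 60G60, 33C55, 60J80.

\section{Introduction}

The effect of depth on a neural network is hard to quantify in general, but it becomes a concrete question when the weights are random and the layers are very wide. The network is then close to a Gaussian process \cite{Neal,Hanin}, whose covariance is obtained by iterating a single function $\kappa$, once for each layer \cite{DFS}. The slope $\kappa'(1)$ separates an ordered phase from a chaotic one \cite{Poole,Hayou}. Some spectral quantities do not register the depth at all: for ReLU networks, the eigenvalues of the kernel decay at the same order for any number of layers \cite{BB}.

Di Lillo, Marinucci, Salvi and Vigogna \cite{DMSV} showed that the moments of the spectrum do register it. They attach to a network of depth $L$ a random frequency $X_L$, which equals $\ell$ with probability given by the share of variance in the spherical harmonics of degree $\ell$. Their main theorem says that the higher moments of $X_L$ decay exponentially if $\kappa'(1)<1$, grow polynomially if $\kappa'(1)=1$, and grow exponentially if $\kappa'(1)>1$. Its proof is a long combinatorial computation. The purpose of this paper is to replace that computation with a few lines of linear algebra.

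\subsection*{Our approach}
The covariance at depth $L+1$ can be written either as $\kappa\circ\kappa_L$ or as $\kappa_L\circ\kappa$. The proof in \cite{DMSV} differentiates the first expression, which is nonlinear in $\kappa_L$, and this is where the combinatorics comes from. The second expression is linear in $\kappa_L$. We proceed as follows.
\begin{enumerate}[topsep=4pt,itemsep=2pt,parsep=0pt]
\item By linearity, the first $n$ Taylor coefficients of $\kappa_L$ at $1$ form the first row of $M^L$, for a fixed triangular matrix $M$ with diagonal $\kappa'(1),\dots,\kappa'(1)^n$. Their growth is read off by diagonalization or by the binomial theorem.
\item The $n$-th coefficient is the mean of a non-negative polynomial of degree $2n$ in $X_L$. We compare this polynomial with $X_L^{2n}$ pointwise, without expanding it, so each even moment is found directly.
\item The remaining claims follow from the behavior of $\P(X_L=0)$, which is governed by the convexity of $\kappa$, and from elementary inequalities.
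\end{enumerate}

\subsection*{Comparison with the existing literature}
The classification has been used to study excursion sets \cite{Fractal}, critical points \cite{Critical} and nonlinear functionals \cite{Phase}, but we know of no proof of it other than the one in \cite{DMSV}. We keep two ideas from that proof: differentiating the Gegenbauer expansion at $1$, and studying $\P(X_L=0)$ through the fixed points of $\kappa$. We use none of its results. Table~\ref{tab} shows what replaces its technical core; the numbering is that of the arXiv version.

\begin{table}[h!]
\centering\small
\caption{The main steps of the two proofs.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.2\textwidth}|p{0.44\textwidth}|p{0.25\textwidth}}
\textbf{Step} & \textbf{In \cite{DMSV}} & \textbf{Here}\\ \hline
Derivatives of $\kappa_L$ & Two inductions on the order, with the Fa\`a di Bruno formula, multinomial expansions of Bell polynomials and Faulhaber's formula (Propositions A.2 and A.4) & Powers of one matrix (Lemma~\ref{lem:matrix})\\
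From derivatives to moments & A recursion for polynomial coefficients and one further induction for each regime (Propositions A.1, A.3 and A.5) & The pointwise bounds \eqref{eq:compare}
\end{tabular}
\end{table}

The tools are classical. Representing composition of power series by triangular matrices is due to Carleman and Jabotinsky; see \cite{Jab} and \cite[Section 3.7]{Comtet}. Liang and Tran-Bach \cite{LT} observed that $\kappa_L$ is the generating function of a Galton--Watson process, and used this to study the limits and the eigenvalues of deep kernels. In that language, Lemmas~\ref{lem:matrix} and~\ref{lem:zero} are known facts about factorial moments and extinction probabilities \cite{Harris}; we prove both in full. Our contribution is the short route from these tools to the theorem.

\section{Background and notation}

Throughout, $\N=\{0,1,2,\dots\}$, the letters $k,\ell,n,q$ denote integers, and $a_L\asymp b_L$ means that $a_L/b_L$ stays between two positive constants for large $L$.

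\subsection{Isotropic random fields on the sphere}
Fix $d\ge1$, and let $\mu$ be the probability measure on $(-1,1)$ with density proportional to $(1-u^2)^{d/2-1}$. Its orthogonal polynomials, scaled to equal $1$ at $u=1$, are the Gegenbauer polynomials $G_\ell=G_{\ell,d}$. We use the following standard facts \cite{Szego}: $G_0=1$, $G_1(u)=u$, $|G_\ell|\le1$ on $[-1,1]$, and for $\ell\ge1$
\begin{align}
uG_\ell(u)&=\frac{\ell+d-1}{2\ell+d-1}\,G_{\ell+1}(u)+\frac{\ell}{2\ell+d-1}\,G_{\ell-1}(u)\ ,\label{eq:rec}\\
G_{\ell,d}'(u)&=\frac{\ell(\ell+d-1)}{d}\,G_{\ell-1,d+2}(u)\ .\label{eq:der}
\end{align}

Let $T$ be a centered field on $\Sph^d$ with unit variance and continuous covariance $f(\langle x,y\rangle)$. Schoenberg's theorem \cite{Sch} says that
\begin{equation}\label{eq:law}
f(u)=\sum_{\ell\ge0}\P(X_f=\ell)\,G_\ell(u)\ ,\qquad u\in[-1,1]\ ,
\end{equation}
for some random variable $X_f$ with values in $\N$. By orthogonality, the law of $X_f$ is unique and $\P(X_f=0)=\int f\,\di\mu$. It is called the \emph{spectral law} in \cite{DMSV}. The harmonic components of $T$ are uncorrelated, and the one of degree $\ell$ has variance $\P(X_f=\ell)$ at each point and eigenvalue $\ell(\ell+d-1)$ for $-\Delta_{\Sph^d}$. Thus $T^{(n)}=(-\Delta_{\Sph^d})^{n/2}T$ satisfies
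\begin{equation}\label{eq:var}
\Var\big(T^{(n)}(x)\big)=\E\big[X_f^n(X_f+d-1)^n\big]\ .
\end{equation}

\subsection{Random neural networks}
By a \emph{generating function} we mean a series $f(u)=\sum_{q\ge0}f_qu^q$ on $[-1,1]$ with $f_q\ge0$ and $\sum_qf_q=1$. This class is closed under composition. For such an $f$ we write
\begin{equation}\label{eq:fact}
f^{(n)}(1)=\lim_{u\uparrow1}f^{(n)}(u)=\sum_{q\ge0}q(q-1)\cdots(q-n+1)f_q\in[0,\infty]\ .
\end{equation}
If this number is finite, then $f\in C^n([-1,1])$ by uniform convergence. If it is infinite, then $f$ is not $n$ times differentiable at $1$, by the mean value theorem.

Consider a fully connected network with inputs in $\Sph^d$, Gaussian weights, and Gaussian biases of variance $\Gamma_b\in[0,1)$, calibrated to have unit variance in every layer. Its activation $\sigma$ is square integrable for the standard Gaussian measure. At infinite width, each hidden layer turns a correlation $u$ into
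\begin{equation}\label{eq:kappa}
\kappa(u)=\Gamma_b+(1-\Gamma_b)\frac{\E[\sigma(Z_1)\sigma(Z_2)]}{\E[\sigma(Z_1)^2]}\ ,
\end{equation}
where $(Z_1,Z_2)$ is a centered Gaussian pair with unit variances and correlation $u$ \cite{Hanin}. If $\sigma$ has coefficients $\hat\sigma_q$ in the orthonormal Hermite basis, then $\E[\sigma(Z_1)\sigma(Z_2)]=\sum_q\hat\sigma_q^2u^q$ \cite{DFS}. Hence $\kappa(u)=\sum_qp_qu^q$ is a generating function, and this is all we shall use about it.

As in \cite{DMSV}, the network of depth $L$ is the centered Gaussian field $T_L$ with covariance $\kappa_L(\langle x,y\rangle)$, where $\kappa_L$ is the $L$-th iterate of $\kappa$ and $\kappa_0(u)=u$. A bias in the input layer adds an affine change of variable, which is treated in Remark~\ref{rmk:bias}.

\section{Main results}

Let $X_L=X_{\kappa_L}$, and set
\[
m=\kappa'(1)\ ,\qquad r=\sup\{n:\kappa^{(n)}(1)<\infty\}\ ,\qquad \gamma_n=d(d+2)\cdots(d+2n-2)\ .
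\]
Thus $r$ is the number of times that $\kappa$ is differentiable near $1$. The following is \cite[Theorem 3.1]{DMSV}, with some additions. Parts (a) and (b) of that statement are the cases $r=\infty$ and $r<\infty$.

\begin{theorem}\label{thm:main}
Let $\kappa\in C^1$ be a generating function other than the identity. For all $L,n\ge1$, the moment $\E[X_L^{2n}]$ is finite if and only if $n\le r$. As $L\to\infty$, the following hold.
\begin{itemize}[leftmargin=*]
\item {\bf Low-disorder.} If $m<1$, then $\E[X_L^k]=O(m^L)$ for $1\le k\le2r$.

\item {\bf Sparse.} If $m=1$, then $\E[X_L]=O(L^{-1/2})$, and $1\le\E[X_L^2]\le d$ for every $L$. For $2\le n\le r$,
\begin{equation}\label{eq:sparse}
\E[X_L^{2n}]=L^{n-1}(c_n+o(1))\ ,\qquad c_n=\gamma_n\,n!\,\Big(\frac{\kappa''(1)}2\Big)^{n-1}>0\ .
\end{equation}
Moreover, $\E[X_L^k]\asymp L^{k/2-1}$ for $2\le k\le 2r$.

\item {\bf High-disorder.} If $m>1$, then $\kappa$ has a unique fixed point $\xi\in[0,1)$, and
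\[
\lim_{L\to\infty}\P(X_L=0)=\xi<1\ ,\qquad\text{so that}\qquad\liminf_{L\to\infty}\E[X_L]>0\ .
\]
For $1\le n\le r$, there is a constant $c_n\ge1$ such that
\begin{equation}\label{eq:high}
\E[X_L^{2n}]=m^{nL}(c_n+o(1))\ .
\end{equation}
Moreover, $\E[X_L^k]\asymp m^{kL/2}$ for $2\le k\le2r$, and $\E[X_L]^{1/L}\to\sqrt m$.
\end{itemize}
\end{theorem}

\begin{remark}[On the statement]\label{rmk:statement}
We depart from the wording of \cite{DMSV} in two places, where a literal reading would be false. First, the identity must be excluded: it has $m=1$ and $X_L=1$ for all $L$. Second, for finite $r$, the claim that there are ``only $2r$ finite moments'' must be read as $\E[X_L^{2r}]<\infty=\E[X_L^{2r+2}]$. The moment of order $2r+1$ can be finite, as Remark~\ref{rmk:example} shows.
\end{remark}

The companion result on the fields, \cite[Theorem 3.3]{DMSV}, follows at once.

\begin{theorem}\label{thm:fields}
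Let $\kappa$ and $c_n$ be as in Theorem~\ref{thm:main}, let $x,y\in\Sph^d$, and let $1\le n\le r$.
\begin{itemize}[leftmargin=*]
\item {\bf Low-disorder.} If $m<1$, then $T_L(x)-T_L(y)\to0$ in $L^2(\P)$ and $\Var(T_L^{(n)}(x))=O(m^L)$.
\item {\bf Sparse.} If $m=1$, then $T_L(x)-T_L(y)\to0$ in $L^2(\P)$ and $\Var(T_L^{(n)}(x))=L^{n-1}(c_n+o(1))$, where $c_1=d$.
\item {\bf High-disorder.} If $m>1$, then $\E[(T_L(x)-T_L(y))^2]\to2(1-\xi)>0$ for $x\ne\pm y$, and $\Var(T_L^{(n)}(x))=m^{nL}(c_n+o(1))$.
\end{itemize}
\end{theorem}

The first bound is printed as $o(m^L)$ in \cite{DMSV}. The order $O(m^L)$ is the correct one, since for $n=1$ the variance equals $dm^L$.

\begin{remark}[Bias in the input layer]\label{rmk:bias}
If the input layer also has a bias, the covariance at depth $L$ is $\kappa_L(1-\beta+\beta u)$, with $\beta=1-\Gamma_b$ and $\kappa$ as in \eqref{eq:kappa}. This is again a generating function. Its $n$-th derivative at $1$ is $\beta^n\kappa_L^{(n)}(1)$, its value at $0$ is at least $\kappa_L(0)$, and the affine map sends $(-1,1)$ into itself. Our proofs therefore apply, and both theorems hold with $\beta^nc_n$ in place of $c_n$ and with $\beta\le\E[X_L^2]\le\beta d$ in the sparse case.
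\end{remark}

\subsection{Idea of the proofs}
The mechanism is already visible at order three. Write $\kappa(1+t)=1+mt+a_2t^2+a_3t^3+o(t^3)$. Replacing a function $f$ by $f\circ\kappa$ multiplies the row of its first three Taylor coefficients at $1$ by
\[
M=\begin{pmatrix}m&a_2&a_3\\0&m^2&2ma_2\\0&0&m^3\end{pmatrix}.
\]
The third coefficient of $\kappa_L$, which controls $\E[X_L^6]$, is therefore $(M^L)_{13}$. The largest eigenvalue is $m$ if $m<1$ and $m^3$ if $m>1$. If $m=1$, the binomial theorem gives $(M^L)_{13}=La_3+L(L-1)a_2^2$. These are the three rates $m^L$, $m^{3L}$ and $L^2$ of the theorem. The complete proofs are in Appendix~\ref{app}.

\section{Conclusions and future work}

The three regimes of \cite{DMSV} correspond to a triangular matrix having its eigenvalues below, at, or above $1$. Two questions are not settled by our argument.
\begin{itemize}
\item For odd moments we find the growth rate, but not a limiting constant. We also say nothing about fractional moments of order above $2r$. These are of interest for ReLU, which has $r=1$.
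\item If the activation changes from layer to layer, $M^L$ becomes a product of triangular matrices. It would be natural to look for a classification of such networks in terms of these products.
\end{itemize}

\appendix
\section{Proofs}\label{app}

We prove one lemma in each of the next three subsections and combine them in Section~\ref{sec:proof}. If $m=0$, then $\kappa\equiv1$ and $X_L=0$ for $L\ge1$, and both theorems are trivial. We therefore assume that $0<m<\infty$ and that $\kappa$ is not the identity.

\subsection{Kernel derivatives as spectral averages}

Applying \eqref{eq:der} repeatedly gives
\[
G_\ell^{(n)}(1)=P_n(\ell)\ ,\qquad\text{where}\quad P_n(\ell)=\frac1{\gamma_n}\prod_{j=0}^{n-1}(\ell-j)(\ell+d-1+j)\ .
\]
For $n\ge1$, the polynomial $P_n$ is non-negative on $\N$, and $\gamma_nP_n(\ell)/\ell^{2n}\to1$ as $\ell\to\infty$. For every $\varepsilon>0$ there are constants $C,C_\varepsilon$, depending on $n$ and $d$, such that for all $\ell\in\N$
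\begin{equation}\label{eq:compare}
\begin{gathered}
P_1(\ell)\le\ell^2\le dP_1(\ell)\ ,\qquad \ell^{2n}\le C\big(P_1(\ell)+P_n(\ell)\big)\ ,\\
|\ell^{2n}-\gamma_nP_n(\ell)|\le\varepsilon P_n(\ell)+C_\varepsilon\ .
\end{gathered}
\end{equation}
The first bound follows from $\ell\le\ell+d-1\le d\ell$ for $\ell\ge1$. The other two hold for large $\ell$ by the limit above and are trivial at $\ell=0$. The finitely many remaining values, where $P_1>0$, are absorbed in the constants.

\begin{lemma}\label{lem:link}
For every generating function $f$ and every $n\ge1$, we have $\E[P_n(X_f)]=f^{(n)}(1)$ in $[0,\infty]$. Moreover, $\P(X_f=0)\ge f(0)$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, multiplication by $u$ preserves the convex hull of the $G_\ell$. So each monomial is a finite convex combination $u^q=\sum_\ell w_{q\ell}G_\ell(u)$. Substituting in $f$ gives an absolutely convergent double series, and uniqueness in \eqref{eq:law} yields
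\begin{equation}\label{eq:mix}
\P(X_f=\ell)=\sum_qf_q\,w_{q\ell}\ .
\end{equation}
The second claim follows from $w_{00}=1$. Differentiating the expansion of $u^q$ at $1$, we get $q(q-1)\cdots(q-n+1)=\sum_\ell w_{q\ell}P_n(\ell)$. Multiply by $f_q$ and sum over $q$. All terms are non-negative, so \eqref{eq:fact} and \eqref{eq:mix} give the first claim.
\end{proof}

\subsection{Depth as a matrix power}

\begin{lemma}\label{lem:matrix}
Let $L,n\ge1$. Then $\kappa_L'(1)=m^L$, and $\kappa_L^{(n)}(1)<\infty$ if and only if $n\le r$. For $n\le r$:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item if $m\ne1$, then $\kappa_L^{(n)}(1)=A_1m^L+A_2m^{2L}+\dots+A_nm^{nL}$, where the $A_j$ depend only on $\kappa$ and $n$;
\item if $m=1$ and $n\ge2$, then $\kappa_L^{(n)}(1)=n!\,(aL)^{n-1}+O(L^{n-2})$, where $a=\kappa''(1)/2>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The chain rule gives $\kappa_L'(1)=m^L$. In $\kappa_L'=(\kappa_{L-1}'\circ\kappa)\,\kappa'$, both factors have non-negative derivatives of all orders on $[0,1)$. By the Leibniz rule, $\kappa_L^{(n)}\ge(\kappa_{L-1}'\circ\kappa)\,\kappa^{(n)}$ there. Hence $\kappa_L^{(n)}(1)\ge m^{L-1}\kappa^{(n)}(1)=\infty$ if $n>r$.

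Now let $n\le r$, so that $\kappa$ and its iterates are $C^n$. Put $h(t)=\kappa(1+t)-1=mt+o(t)$, and define an $n\times n$ matrix $M$ by the Taylor expansions
\[
h(t)^j=\sum_{k=1}^nM_{jk}t^k+o(t^n)\quad\text{as }t\uparrow0\ ,\qquad j=1,\dots,n\ .
\]
Then $M$ is upper triangular and $M_{jj}=m^j$. If $f(1+t)=1+\sum_{j=1}^nv_jt^j+o(t^n)$ for a row vector $v$, then
\[
(f\circ\kappa)(1+t)=1+\sum_{j=1}^nv_jh(t)^j+o(t^n)=1+\sum_{k=1}^n(vM)_k\,t^k+o(t^n)\ .
\]
Since $\kappa_0$ corresponds to $v=(1,0,\dots,0)$ and $\kappa_{L+1}=\kappa_L\circ\kappa$, we obtain
\begin{equation}\label{eq:power}
\kappa_L^{(n)}(1)=n!\,(M^L)_{1n}\ .
\end{equation}

If $m\ne1$, the eigenvalues $m,\dots,m^n$ are distinct. So $M$ is diagonalizable, and (i) follows.

If $m=1$, then $p_q>0$ for some $q\ge2$ because $\kappa$ is not the identity, and so $a>0$. We have $M=I+N$ with $N$ strictly upper triangular, and $h(t)=t+at^2+o(t^2)$ gives $N_{j,j+1}=ja$. Therefore
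\[
M^L=\sum_{i=0}^{n-1}\binom LiN^i\ ,\qquad (N^{n-1})_{1n}=N_{12}N_{23}\cdots N_{n-1,n}=(n-1)!\,a^{n-1}\ ,
\]
and (ii) follows from \eqref{eq:power}.
\end{proof}

\subsection{The mass at frequency zero}

\begin{lemma}\label{lem:zero}
If $m=1$, then $\P(X_L\ne0)=O(1/L)$. If $m>1$, then $\kappa$ has a unique fixed point $\xi\in[0,1)$, the iterates $\kappa_L$ converge to $\xi$ pointwise on $(-1,1)$, and $\P(X_L=0)\to\xi$.
\end{lemma}

\begin{proof}
Let $m=1$ and $\delta=(1-p_1)/2>0$. For $u\in[0,1]$ we have
\[
1-\kappa'(u)=\sum_{q\ge2}qp_q(1-u^{q-1})\ge2\delta(1-u)\ ,
\]
and integrating from $u$ to $1$ gives $\kappa(u)-u\ge\delta(1-u)^2$. So $y_L=1-\kappa_L(0)>0$ satisfies $y_{L+1}\le y_L(1-\delta y_L)$, whence $1/y_{L+1}\ge1/y_L+\delta$. By Lemma~\ref{lem:link}, $\P(X_L\ne0)\le y_L\le1/(1+\delta L)$.

Let $m>1$. The function $\kappa(u)-u$ is strictly convex on $[0,1]$, is non-negative at $0$, and vanishes at $1$ with positive slope. Hence it has exactly one zero $\xi$ in $[0,1)$, and it is positive on $[0,\xi)$ and negative on $(\xi,1)$. As $\kappa$ is increasing on $[0,1]$, the orbit of any $u\in[0,1)$ moves monotonically towards $\xi$ without crossing it. Its limit is a fixed point, so it equals $\xi$. For $u\in(-1,0)$, non-negativity of the coefficients gives $|\kappa_L(u)-\kappa_L(0)|\le\kappa_L(|u|)-\kappa_L(0)\to0$. Finally, $\P(X_L=0)=\int\kappa_L\,\di\mu\to\xi$ by bounded convergence.
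\end{proof}

\subsection{Proof of the main theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:link}, $\E[P_n(X_L)]=\kappa_L^{(n)}(1)$. Since $\gamma_nP_n(\ell)/\ell^{2n}\to1$, the moment $\E[X_L^{2n}]$ is finite exactly when $\kappa_L^{(n)}(1)$ is, which by Lemma~\ref{lem:matrix} means $n\le r$. For such $n$, taking expectations in \eqref{eq:compare} gives
\begin{gather}
m^L\le\E[X_L^2]\le d\,m^L\ ,\label{eq:second}\\
\E[X_L^{2n}]\le C\big(m^L+\kappa_L^{(n)}(1)\big)\ ,\label{eq:upper}\\
\big|\E[X_L^{2n}]-\gamma_n\kappa_L^{(n)}(1)\big|\le\varepsilon\,\kappa_L^{(n)}(1)+C_\varepsilon\ .\label{eq:sharp}
\end{gather}
\begin{itemize}[leftmargin=*]
\item (Low-disorder case) By Lemma~\ref{lem:matrix}(i), the right side of \eqref{eq:upper} is $O(m^L)$. Since $X_L$ takes values in $\N$, we have $X_L^k\le X_L^{2n}$ for $1\le k\le2n$, and the claim follows.

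\item (Sparse case) The bounds on the second moment are \eqref{eq:second}. By Cauchy--Schwarz and Lemma~\ref{lem:zero}, $\E[X_L]^2\le d\,\P(X_L\ne0)=O(1/L)$. For $n\ge2$, divide \eqref{eq:sharp} by $L^{n-1}$, then let $L\to\infty$ and $\varepsilon\to0$. Lemma~\ref{lem:matrix}(ii) gives \eqref{eq:sparse}.

\item (High-disorder case) Lemma~\ref{lem:zero} gives $\P(X_L=0)\to\xi$, and $\E[X_L]\ge\P(X_L\ne0)$. Divide \eqref{eq:sharp} by $m^{nL}$, then let $L\to\infty$ and $\varepsilon\to0$. Lemma~\ref{lem:matrix}(i) gives \eqref{eq:high} with $c_n=\gamma_nA_n$. By Jensen's inequality and \eqref{eq:second}, $\E[X_L^{2n}]\ge m^{nL}$, so $c_n\ge1$.
\end{itemize}

This proves every formula in \cite[Theorem 3.1]{DMSV}. It remains to establish the growth rates of the odd moments for $m\ge1$, which that statement describes only in words. For odd $k$ with $3\le k<2r$, H\"older's inequality gives
\[
\frac{\E[X_L^2]^{k/2}}{\P(X_L\ne0)^{k/2-1}}\le\E[X_L^k]\le\big(\E[X_L^{k-1}]\,\E[X_L^{k+1}]\big)^{1/2}\ .
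\]
By the even case and Lemma~\ref{lem:zero}, this yields $\E[X_L^k]\asymp L^{k/2-1}$ if $m=1$ and $\E[X_L^k]\asymp m^{kL/2}$ if $m>1$.

Finally, let $k=1$ and $m>1$. By \eqref{eq:der} we have $|G_\ell'|\le\ell^2$, so $1-G_\ell(u)\le\min\{2,\ell^2(1-u)\}\le\ell\sqrt{2(1-u)}$. Given $\rho\in(1,m)$, choose $u_0<1$ with $\kappa'\ge\rho$ on $[u_0,1]$. On this interval $\kappa$ has an inverse, which maps $[u_0,1]$ into itself and shrinks distances to $1$ by a factor at least $\rho$. So there is $u_L$ with $\kappa_L(u_L)=u_0$ and $1-u_L\le\rho^{-L}(1-u_0)$. Then \eqref{eq:law} gives
\[
1-u_0=\E\big[1-G_{X_L}(u_L)\big]\le\sqrt{2(1-u_0)}\;\rho^{-L/2}\,\E[X_L]\ .
\]
Since $\rho$ is arbitrary and $\E[X_L]\le\sqrt d\,m^{L/2}$ by \eqref{eq:second}, we conclude that $\E[X_L]^{1/L}\to\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fields}]
We have $\E[(T_L(x)-T_L(y))^2]=2-2\kappa_L(\langle x,y\rangle)$. By \eqref{eq:law}, this is at most $4\P(X_L\ne0)\le4\E[X_L]$, which tends to $0$ if $m\le1$. If $m>1$ and $x\ne\pm y$, it tends to $2(1-\xi)$ by Lemma~\ref{lem:zero}.

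For $n=1$, the variance \eqref{eq:var} equals $d\,\E[P_1(X_L)]=dm^L$. In general, it is $\E[X_L^{2n}]$ plus a fixed linear combination of the moments of orders $n,\dots,2n-1$. By Theorem~\ref{thm:main}, all these terms are $O(m^L)$ if $m<1$, and the lower moments are $o(\E[X_L^{2n}])$ if $m\ge1$.
\end{proof}

\begin{remark}[The moment of order $2r+1$]\label{rmk:example}
Here is the example announced in Remark~\ref{rmk:statement}. Fix an integer $r\ge1$, and let $p_0=0$ and $p_q$ be proportional to $q^{-r-2}$ for $q\ge1$. This kernel comes from $\Gamma_b=0$ and $\hat\sigma_q=\sqrt{p_q}$, and by \eqref{eq:fact} it has exactly $r$ derivatives at $1$. Let $S_q$ have the spectral law of the monomial $u^q$. Lemma~\ref{lem:link} and \eqref{eq:compare} give $\E[S_q^{2r+2}]=O(q^{r+1})$, so $\E[S_q^{2r+1}]=O(q^{r+1/2})$ by Jensen's inequality. By \eqref{eq:mix}, $\E[X_1^{2r+1}]=\sum_qp_q\,\E[S_q^{2r+1}]$, which is finite because its terms are $O(q^{-3/2})$.
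\end{remark}

\end{document}
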